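# HPCP: Approximate Planning with Clear Preferences in Time Governed by Policy Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner for a partially-known environment may examine exponentially many belief states even when a good policy is small. We show that clear preferences can remove this gap. We consider independent binary hidden variables, each bad with probability at most a constant $\rho<1$. The agent can always decline a preferred outcome and can always give up at cost $M$. Our planner, HPCP, runs a series of deterministic searches. Like PPCP it forgets preferred outcomes, but it remembers the other outcomes only through a short hash.

We compare it with policies evaluated when preferred outcomes are forgotten and the probabilities of bad values are raised by a factor $1/(1-\delta)$. If $B$ branches of such a policy carry all but $\varepsilon$ of its probability, HPCP matches its expected cost to within $2\varepsilon M$ after $(B/\varepsilon)^{O(\log(2/\delta))}$ searches. This number depends on neither the size of the map nor the number of unknowns. With the probabilities unchanged and $\varepsilon\ge 1/\mathrm{polylog}\,B$, error $3\varepsilon M$ takes $B^{O(\log\log B)}$ searches. Under the randomized Exponential Time Hypothesis, neither exponent can be improved asymptotically. The task becomes NP-hard if the competing policy may rely on remembered preferred outcomes, or if the bound $\rho$ is dropped.

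## Introduction

Planning with missing information takes place in a belief state-space that is exponential in the number of unknowns. The policy that the agent needs is often far smaller. A map may contain thousands of unknown cells, while a good route meets only a few of them. Ideally, the effort spent on planning would be governed by the size of that policy.

Likhachev and Stentz (2006) pursued this aim for problems with *clear preferences*, in which the better value of each hidden variable is known beforehand. Their planner, PPCP, forgets preferred outcomes. As a result, the cost of each of its searches is independent of the amount of missing information. The *number* of searches, however, was only shown to be finite. We will see that it can be exponential even when the optimal policy is a single action.

In this paper we bound the number of searches as well. The planner HPCP (Hashed Planning with Clear Preferences) gives each hidden variable a random label and remembers only the labels of the variables it has found to be bad. A collision makes the agent treat a good variable as bad, which is safe if preferred outcomes can be declined. Moreover, collisions need not be prevented. If they occur at a small constant rate relative to real blockages, they act like a slight increase in the blocking probabilities. A constant rate needs so few labels that the whole memory space has size polynomial in the number of branches of the policy to be matched.

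The guarantee has a definite scope. The variables are binary and independent, and their probabilities of being bad are bounded away from one. The competing policy is evaluated under the forgetting that PPCP uses. This gives its true cost whenever it satisfies PPCP's condition for optimality. The error is additive. Polynomial time also requires evaluating the competing policy at slightly raised probabilities, and without this relaxation the time is slightly superpolynomial. We prove conditional lower bounds that match both running times.

## The Motivating Problem

Consider a robot crossing a grid in which $k$ cells are unknown, each blocked with probability $1/2$. Suppose that some good policy has $B$ branches and never returns to an unknown cell. Except with probability $\varepsilon$, it finds at most $r=\log_2(B/\varepsilon)$ blocked cells.

A planner that forgets free cells can match this policy by running one search for each set of at most $r$ blocked cells. There are at least $\binom{k}{r}$ such sets, which is not polynomial in $k$ and $B$. The planner does not know in advance which of them matter.

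Recording the identity of a blocked cell takes $\log_2 k$ bits. Yet the robot uses this record only to avoid counting on that cell again. We show that a constant number of bits per blocked cell serves this purpose almost as well. The number of searches then drops to $2^{O(r)}$, which is polynomial in $B/\varepsilon$.

## Notations and Assumptions

The observed part of the state is a *location* $s$. The agent starts at $s_{\rm start}$ and must reach $s_{\rm goal}$. We write $n$ for the number of locations plus the number of actions. Actions need not be reversible, and all costs are positive.

**The hidden variables are binary and independent.** Variable $h$ is *bad* with probability $q_h\in(0,1)$ and *good* otherwise. Its value never changes.

**Each action depends on at most one variable, and reveals it.** A *certain* action has a single outcome: it leads to $s^+$ at cost $c^+$. Any other action is controlled by one variable. It has a preferred outcome $(s^+,c^+)$ and a non-preferred outcome $(s^-,c^-)$. One variable may control many actions.

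**Preferred outcomes can be declined.** If the variable is bad, the agent gets the non-preferred outcome. If it is good, the agent may choose either outcome.

This is our form of clear preferences. It is stronger than the definition of Likhachev and Stentz, but it can be checked without knowing the optimal values. It holds in their grid example, where entering a free cell and stepping back costs the same as finding the cell blocked. It also holds for traffic, since a driver can wait on an empty road.

**There is a fallback.** Every location has a certain action that leads to the goal at cost $M$. It may represent a long route through known terrain or a penalty for abandoning the mission.

A policy $\pi$ chooses actions and outcomes from the history of its observations. Given probabilities $p=(p_h)$, we evaluate it in the *forgetful process*. This process keeps the set $D$ of variables found to be bad. A variable in $D$ is bad whenever it is used. A variable $h\notin D$ is drawn afresh at each use. It is bad with probability $p_h$, and in that case it joins $D$.

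Let $v^u_p(\pi)$ be the expected cost of $\pi$ in this process. This is the process behind the value $v^u$ that bounds the cost of PPCP. If $\pi$ never reuses a variable that it has seen to be good, then $v^u_p(\pi)$ is its true expected cost under $p$.

A *branch* is a complete history. We say that $\pi$ is *$(B,\varepsilon)$-small under $p$* if some set of at most $B$ branches has probability at least $1-\varepsilon$ in the forgetful process. Finally, let
$$W(D)=\prod_{h\in D}p_h .$$
A branch that ends with the set $D$ has probability at most $W(D)$.

## Algorithm

We first describe what the agent remembers, and then how one search is run for each state of its memory. Besides the problem itself, the planner takes a tolerance $\delta\in(0,1)$, reference probabilities $p_h\le\rho<1$, and an effort parameter $T\ge1/\rho$. Put
$$\lambda=\ln\frac1\rho,\qquad r=\frac{\ln T}{\lambda}\ge 1,\qquad \kappa(\delta)=1+\frac1\lambda\ln\frac{7(1+\lambda)}{\delta}.$$

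### Hashing the Non-Preferred Outcomes

Each variable $h$ independently receives a uniformly random *label*
$$\ell(h)\in\{1,\dots,R_h\},\qquad R_h=\left\lceil\frac{r}{\delta p_h}\right\rceil .$$
A variable that is rarely bad has a long range, so it rarely suffers a collision. Label $i$ has *weight*
$$w(i)=\min\left\{\rho,\ \frac{2r}{\delta i}\right\}.$$

The memory of the agent is a finite set $F$ of labels. We call $F$ *admissible* if $\prod_{i\in F}w(i)\ge1/T$. Admissible sets have at most $r$ elements, and their subsets are admissible. Since $w$ is non-increasing, they can be listed by adding labels in increasing order until the product becomes too small.

We write $F+i$ for $F\cup\{i\}$. An action is *flagged* if the label of its variable belongs to $F$.

### Planning via One Search per Memory State

For each admissible $F$ the planner computes a table $V_F$ over the locations. For an inadmissible $F$ we define $V_F(s_{\rm goal})=0$ and $V_F(s)=M$ elsewhere.

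The search for $F$ runs on a graph whose links carry functions. If a link leads from $s$ to a location of value $g$, then $f(g)$ is the value it offers to $s$. An action at $s$ gives the following links.

- A certain action gives a link to $s^+$ with $f(g)=c^++g$.
- A flagged action gives a link to $s^-$ with $f(g)=c^-+g$.
- An unflagged action with variable $h$ and label $i$ gives, for each $o\in\{+,-\}$, a link to $s^o$ with
$$f(g)=(1-q_h)(c^o+g)+q_h\max\{c^o+g,\ c^-+V_{F+i}(s^-)\}.$$

The maximum is borrowed from PPCP. Every $f$ is non-decreasing and satisfies $f(g)>g$. For such functions, Dijkstra's algorithm finds values such that each $V_F(s)$, $s\ne s_{\rm goal}$, is the least value offered by a link out of $s$ (Knuth 1977).

```
procedure ComputeValues(F)
 1  V_F(s) = ∞ for all s;  V_F(s_goal) = 0;  OPEN = {s_goal}
 2  while OPEN is not empty
 3     remove s' with the smallest V_F(s') from OPEN
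 4     for each link from a location s to s', with function f
 5        if f(V_F(s')) < V_F(s)
 6           V_F(s) = f(V_F(s'));  best_F(s) = the action of the link
 7           insert or update s in OPEN

procedure Main()
 8  draw the label of every hidden variable
 9  for each admissible F, in order of decreasing size
10     ComputeValues(F)
```
*Figure 1: HPCP*

The agent starts with $F=\emptyset$ and repeatedly executes $best_F(s)$.

- If the action is flagged, it takes the non-preferred outcome whatever it observes.
- If the action is unflagged and its variable is good, it takes the outcome that minimizes $c^o+V_F(s^o)$.
- If the action is unflagged and its variable is bad, it adds the label to $F$. If $F$ becomes inadmissible, it uses the fallback.

With unit-cost arithmetic, each search takes time linear in $n$ up to logarithmic factors.

### Theoretical Properties

All proofs are in the appendix. The first theorem holds for every choice of labels.

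**Theorem 1** *HPCP runs at most $T^{\kappa(\delta)}$ searches. The true expected cost of its policy is at most $V_\emptyset(s_{\rm start})$.*

The next theorem is our main result. Here and below, $E[V_\emptyset(s_{\rm start})]$ is the mean over the labels.

**Theorem 2** *Suppose that $q_h\le(1-\delta)p_h$ for all $h$. If a policy $\pi$ is $(B,\varepsilon)$-small under $p$ and $T\ge B/\varepsilon$, then*
$$E[V_\emptyset(s_{\rm start})]\le v^u_p(\pi)+2\varepsilon M .$$

For fixed $\rho$ and $\delta$, the planning time is therefore nearly linear in the map and polynomial in $B/\varepsilon$. The exponent $\kappa(\delta)$ tends to 1 as $\rho\to0$. With $\delta=0.1$ it is about 7.9 for $\rho=1/2$ and about 2.3 for $\rho=0.01$.

Since $\varepsilon$ enters polynomially, the error can be made multiplicative. If all costs are at least 1 and $\pi$ has $B$ branches in total, the choice $\varepsilon=\eta/(2M)$ gives cost at most $(1+\eta)v^u_p(\pi)$ in time polynomial in $n$, $B$, $M$ and $1/\eta$.

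The planner does not need to know $B$. It can keep doubling $T$ and retain the policy with the smallest bound $V_\emptyset(s_{\rm start})$. This makes it an anytime algorithm that competes with ever larger policies.

We can also compare at the true probabilities, at a small price in time.

**Theorem 3** *Run HPCP with $p=q$ and $\delta=\varepsilon/(r+1)$. If $\pi$ is $(B,\varepsilon)$-small under $q$ and $T\ge B/\varepsilon$, then*
$$E[V_\emptyset(s_{\rm start})]\le v^u_q(\pi)+3\varepsilon M .$$
*For fixed $\rho$, the number of searches is $T^{O(\log\log T+\log(1/\varepsilon))}$.*

PPCP is guaranteed to be optimal when some optimal policy uses no variable twice on a branch. If that policy is $(B,\varepsilon)$-small, Theorem 3 puts HPCP within $3\varepsilon M$ of the true optimum.

On a long route even a simple policy has exponentially many branches. The collisions in Theorem 2 produce no error that accumulates along the route, so the method still applies if the policy does not retreat far. Assign the variables to *zones* $1,\dots,Z$, for example by their distance from the start. Call a policy *$L$-local* if it never uses a variable of zone $z$ after one of zone $z+L$ or higher. Let $D_t$ be the part of the final set $D$ that lies in zones $t,\dots,t+L-1$.

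**Theorem 4** *Suppose that $q_h\le(1-\delta)p_h$ for all $h$. Given the zones and $L$, a variant of HPCP runs at most $Z\,T^{\kappa(\delta/L)}$ searches. For every $L$-local policy $\pi$, its true expected cost, averaged over the labels, is at most*
$$v^u_p(\pi)+M\cdot P\big(W(D_t)<1/T\text{ for some }t\big),$$
*where the probability refers to $\pi$ in the forgetful process under $p$.*

For instance, let $L$ and $\delta$ be constant and let all $p_h$ be bounded away from 0 and 1. Polynomial time then suffices to compete with every $L$-local policy that, with high probability, finds only $O(\log n)$ bad variables in every zone.

## Example

We now show that PPCP itself has no bound in terms of policy size. Take a road $s_0,\dots,s_k=s_{\rm goal}$. Each segment has its own variable and costs 1 or 3 with equal probability. A certain bypass from $s_0$ to the goal costs $3k/2$, and $M=3k$. The road costs $2k$ in expectation, so the bypass is optimal.

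HPCP always has $V_\emptyset(s_0)\le3k/2$. By Theorem 1 it is optimal for any setting of its parameters, so a constant number of searches suffices. PPCP needs at least $(2^{k/2}-1)/k$ searches before it selects the bypass.

To see this, group its belief states by the location $s_i$ and the set of bad segments already passed. The groups form a binary tree. A search touches at most $k$ non-goal groups, namely those along the all-good continuation of its pivot. Let $u(X)$ be one plus the number of touched groups in the subtree of $X$. The *excess* of a value at $s_i$ is the amount by which it exceeds $k-i$. PPCP requires its initial values to have no positive excess.

We claim that the stored values at $X$, and the value of following the road from $X$, have excess at most $\log_2u(X)$. Use induction over the searches and, within a search, from the goal backwards. Let $u_1,u_2$ be the counts of the good and bad children of a touched group $X$. Equation 1 of Likhachev and Stentz bounds the excess of following the road by
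$$\tfrac12\log_2u_1+\tfrac12\max\{2+\log_2u_2,\ \log_2u_1\}\le\log_2(u_1+u_2)=\log_2u(X).$$
The value that PPCP stores is no larger, which proves the claim. The bypass has excess $k/2$, so selecting it in search $N$ requires $\log_2(kN+1)\ge k/2$.

## Lower Bounds

The following results apply to all planners, including randomized ones whose policies have unlimited memory. Running time includes the time to execute the policy. The randomized Exponential Time Hypothesis (ETH) states that 3-SAT on $N$ variables has no bounded-error algorithm running in time $2^{o(N)}$.

**Theorem 5** *Assume randomized ETH and let $\rho=2/3$. No planner achieves the expected cost bound of Theorem 2 in time $(nB/\varepsilon)^{o(\log(1/\delta))}$, where $\delta$ is part of the input. No planner achieves that of Theorem 3 in time $(nB/\varepsilon)^{o(\log\log B)}$, even for $\varepsilon\ge1/\mathrm{polylog}\,B$. Both statements hold even if $\pi$ uses no variable twice on a branch.*

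Thus the tolerance $\delta$ cannot be removed from Theorem 2 while keeping polynomial time. Three further restrictions are also needed.

**Theorem 6** *Achieving the expected cost bound of Theorem 3 with $\varepsilon=0.01$ and $B\le n$ becomes NP-hard, under randomized reductions, after any one of these changes:*

*(a) the cost and the branch probabilities of $\pi$ are measured in the true process instead of the forgetful one;*

*(b) the probabilities $q_h$ may approach 1;*

*(c) preferred outcomes can no longer be declined.*

Part (a) uses variables that control several distant actions. We do not know whether the true optimum can be approximated in a comparable time when each variable is a single cell of an undirected map.

## Related Work

The closest work is PPCP (Likhachev & Stentz 2006). We take from it the forgetful process, the use of repeated searches over locations, and the maximum in the link functions. Ferguson, Stentz and Thrun (2004) had earlier exploited the fact that a free cell is never worse than a blocked one. Heuristic search methods such as RTDP (Barto, Bradtke, & Singh 1995) and LAO* (Hansen & Zilberstein 2001) try to stay near the optimal policy, but their effort depends on the quality of the heuristic. Unlike HPCP, they certify optimality when they converge. Our results are theoretical, and we make no claim about relative speed in practice.

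Navigation with independently blocked edges is the stochastic Canadian traveller problem. It is PSPACE-complete (Fried et al. 2013), with exact algorithms for special graphs (Nikolova & Karger 2008). Finding small plans in general probabilistic domains is also hard (Littman, Goldsmith, & Mundhenk 1998). Meuleau and Smith (2003) optimize over plans with few branch points by solving a POMDP. DESPOT (Somani et al. 2013) bounds the number of sampled scenarios in terms of policy size, but this does not give a polynomial bound on the search over policies. We know of no earlier planner for the PPCP setting whose running time is polynomial in the size of the policy it competes with.

Our labels combine color-coding (Alon, Yuster, & Zwick 1995) with the one-sided errors of a Bloom filter (Bloom 1970). Error rates that depend on the item appear in Bruck, Gao and Jiang (2006). Weimann and Yuster (2013) use random supersets of failed edges to compute replacement paths. Theorem 3 follows the usual color-coding argument, which makes every collision unlikely. The new step, in Theorems 2 and 4, is to let collisions happen and absorb them into the probabilities of the environment.

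## Appendix: Proofs

### Proof of Theorem 1

The two claims of the theorem are Lemmas 1 and 3.

**Lemma 1** *There are at most $T^{\kappa(\delta)}$ admissible sets. If $W(D)\ge1/T$, then every subset of $\ell(D)$ is admissible.*

*Proof.* Let $\mu=\ln(4(1+\lambda)/\delta)>1$ and $\theta=1+\mu/\lambda$. An admissible set satisfies $(T\prod_{i\in F}w(i))^\theta\ge1$. Summing over all finite sets shows that the number of admissible sets is at most
$$T^\theta\prod_{i\ge1}\big(1+w(i)^\theta\big)\le T^\theta\exp\Big(\sum_{i\ge1}w(i)^\theta\Big).$$
Since $\rho^{\theta-1}=e^{-\mu}=\delta/(4(1+\lambda))$,
$$\sum_{i\ge1}w(i)^\theta\le\int_0^\infty\min\Big\{\rho,\frac{2r}{\delta x}\Big\}^\theta dx=\frac{2r}{\delta}\,\rho^{\theta-1}\Big(1+\frac\lambda\mu\Big)\le\frac r2 .$$
The count is therefore at most $T^{1+(\mu+1/2)/\lambda}$. This is at most $T^{\kappa(\delta)}$ because $4\sqrt e<7$.

Next, $r/(\delta p_h)\ge1$ gives $R_h\le2r/(\delta p_h)$, and hence $w(\ell(h))\ge p_h$. Given $F\subseteq\ell(D)$, choose one variable of $D$ for each label in $F$. This shows that $\prod_{i\in F}w(i)\ge W(D)$. ∎

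For an action $a$ with variable $h$ and label $i\notin F$, put
$$y=\min_{o\in\{+,-\}}\big(c^o+V_F(s^o)\big),\qquad z=c^-+V_{F+i}(s^-).$$
Define
$$Q_F(a)=\begin{cases}c^++V_F(s^+)&\text{if $a$ is certain,}\\ c^-+V_F(s^-)&\text{if $a$ is flagged,}\\ (1-q_h)\,y+q_h\,z&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 2** *For admissible $F$ and $j\notin F$ we have $V_F\le V_{F+j}$. Consequently $y\le z$, and for $s\ne s_{\rm goal}$,*
$$V_F(s)=\min_{a\text{ at }s}Q_F(a)=Q_F(best_F(s)).$$

*Proof.* Use downward induction on $|F|$. If $F+j$ is inadmissible, the fallback gives the inequality.

Otherwise, suppose the inequality fails. Among the locations where it fails, choose $s$ with the smallest $V_{F+j}(s)$. The best link out of $s$ in the search for $F+j$ leads to some $s'$ with $V_{F+j}(s')<V_{F+j}(s)$. Hence $V_F(s')\le V_{F+j}(s')$.

If the action of this link has label $j$, then $s'=s^-$ and $V_{F+j}(s)=c^-+V_{F+j}(s^-)$. In the search for $F$, the link of this action to $s^-$ offers at most that amount, since both arguments of its maximum are at most that amount.

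For any other action, the same link is present in the search for $F$. Its function is either identical or has $V_{F+i}$ in place of $V_{F+i+j}$. We have $V_{F+i}\le V_{F+i+j}$, by induction if $F+i$ is admissible and by definition if it is not.

In both cases $V_F(s)\le V_{F+j}(s)$, a contradiction.

It follows that $y\le c^-+V_F(s^-)\le z$. The better link of an unflagged action therefore offers $(1-q_h)y+q_h\max\{y,z\}=Q_F(a)$. ∎

**Lemma 3** *For every choice of labels, the true expected cost of the policy is at most $V_\emptyset(s_{\rm start})$.*

*Proof.* Every variable that has been observed to be bad has its label in $F$. The variable of an unflagged action is thus either unobserved or known to be good. Given the history, it is bad with probability $q_h$ or $0$.

Because $y\le z$, in either case the expected cost of the step plus the next value is at most $Q_F(a)=V_F(s)$. Certain actions, flagged actions and the fallback at an inadmissible memory give equality. Summing over the steps and using $V\ge0$ bounds the expected total cost by $V_\emptyset(s_{\rm start})$. Costs are bounded away from zero, so the goal is reached with probability one. ∎

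### Proofs of Theorems 2–4

Fix the labels. A *hashed run* is a process on pairs $(s,F)$ that starts at $(s_{\rm start},\emptyset)$ and obeys the following rules.

- A certain action takes its outcome, and a flagged action takes its non-preferred outcome.
- An unflagged action tosses a fresh coin, which is bad with probability $q_h$. A bad coin gives the non-preferred outcome and adds $\ell(h)$ to $F$. A good coin allows either outcome and leaves $F$ unchanged.

Choices may depend on the whole past and may be random. The run may stop early, and it must stop if $F$ becomes inadmissible.

**Lemma 4** *Every hashed run satisfies*
$$V_\emptyset(s_{\rm start})\le E[\text{cost paid}]+M\cdot P(\text{early stop}).$$

*Proof.* By (1) and Lemma 2, the expected cost of any step plus the next value is at least $Q_F(a)\ge V_F(s)$. Sum this over the first $N$ steps. If the expected total cost is finite, the run ends with probability one. Let $N\to\infty$, using $V\le M$ and $V_F(s_{\rm goal})=0$. ∎

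**Proof of Theorem 2.** We build a hashed run that follows $\pi$ and feeds it *reports* in place of observations. Let $D$ be the set of variables reported bad. Certain actions are simply executed. When $\pi$ selects an action with variable $h$, we do the following.

1. Test whether $\ell(h)\in F$. If not, toss the coin and update $F$. Call the step *forced* if the test is positive or the coin is bad.
2. Report bad if the step is forced or $h\in D$. Otherwise report bad with a probability $\beta$ chosen below.
3. After a bad report, add $h$ to $D$ and take the non-preferred outcome. After a good report, take the outcome that $\pi$ chooses.

Stop early as soon as $W(D)<1/T$. We always have $F\subseteq\ell(D)$. By Lemma 1, $F$ is admissible before every step, and so $|F|\le r$.

Let the *record* consist of all past test results, coins and reports, together with the labels of the variables in $D$. It determines $F$ and the choices of $\pi$, and it will determine $\beta$.

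Consider a step with $h\notin D$. The label of $h$ has affected the past only through its own tests. All of them were negative, because a positive test would have put $h$ in $D$. Since $F$ only grows, these tests say exactly that $\ell(h)\notin F'$, where $F'$ is the memory at the last use of $h$. We take $F'=\emptyset$ if there was no such use. Given the record, $\ell(h)$ is therefore uniform on $\{1,\dots,R_h\}\setminus F'$.

Let $a$ and $b$ count the elements of $F$ and $F'$ in $\{1,\dots,R_h\}$. The test is positive with conditional probability
$$\frac{a-b}{R_h-b}\le\frac a{R_h}\le\frac r{R_h}\le\delta p_h .$$
The step is thus forced with a conditional probability $\varphi\le\delta p_h+q_h\le p_h$. Set $\beta=(p_h-\varphi)/(1-\varphi)$. Then the report is bad with conditional probability exactly $p_h$.

Averaged over the labels, the reports therefore have exactly the law of the forgetful process under $p$, up to the stop. For fixed labels, the construction is a hashed run. Applying Lemma 4 and averaging gives
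$$E[V_\emptyset(s_{\rm start})]\le v^u_p(\pi)+M\cdot P\big(W(D)<1/T\big),\tag{2}$$
where $D$ is now the final set of $\pi$ in the forgetful process.

Each branch with $W(D)<1/T$ has probability below $1/T$. Those among the $B$ designated branches contribute at most $B/T\le\varepsilon$. All other branches together contribute at most $\varepsilon$. ∎

**Proof of Theorem 3.** Run $\pi$ in the forgetful process under $q$, independently of the labels, until it reaches the goal or $W(D)<1/T$. As above, the latter happens with probability at most $2\varepsilon$.

Put $F=\ell(D)$. Call a use of $h\notin D$ a *collision* if $\ell(h)\in F$. If we also stop just before the first collision, we obtain a hashed run.

Before every step $|D|\le r$. For a fixed history, a use of $h\notin D$ is therefore a collision with probability at most $r/R_h\le\delta q_h$. The expected sum of $q_h$ over all such uses equals the expected number of bad draws, which is at most $r+1$. Hence some collision occurs with probability at most $\delta(r+1)=\varepsilon$.

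Lemma 4 now gives the cost bound. Substituting $\delta$ into $\kappa$ gives the number of searches. ∎

**Proof of Theorem 4.** Tag each label with the zone of its variable, keeping its weight. A memory state is now a pair $(t,F)$, where $1\le t\le Z$ and $F$ is an admissible set of labels from the *window* of zones $t,\dots,t+L-1$. The agent starts at $(1,\emptyset)$. Actions whose variables lie outside the window are disabled.

If $t<Z$, the agent may *advance* at no cost to $(t+1,\hat F)$, where $\hat F$ is $F$ without the labels of zone $t$. In the search, advancing is a link from $s$ to the goal that offers $V_{t+1,\hat F}(s)$. Memory states are processed by decreasing $t$ and then by decreasing $|F|$. The earlier arguments change as follows.

*Lemma 1.* For each $t$, the sum of $w^\theta$ is multiplied by $L$. In the integral this is the same as replacing $\delta$ by $\delta/L$, which gives the stated count.

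*Lemma 2.* Add an outer downward induction on $t$. The only new case is an advancing link. Deleting the labels of zone $t$ preserves inclusion, so the outer induction covers it.

*Lemmas 3 and 4.* Every variable in the window that was observed to be bad still has its label in $F$. An advance chosen by the policy preserves the value, and no advance decreases it. There are fewer than $Z$ advances.

*The simulation.* Advance only when $\pi$ asks for a variable beyond the window, and only as far as necessary. By $L$-locality, $\pi$ never asks for a variable behind the window. Stop early when the part of $D$ in the window has $W<1/T$. The set $F$ consists of labels of that part, so it is admissible before every step. While a zone is in the window, its portion of $F$ only grows, so the conditional law of $\ell(h)$ is as before. We obtain (2) with the event stated in the theorem. ∎

### Proof of Theorem 5

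In $k\times k$ Clique, the vertices of a graph form a $k\times k$ table, and we ask for a clique with one vertex in each row. Lokshtanov, Marx and Saurabh (2018, Theorem 2.4) show that a $2^{o(k\log k)}$ algorithm contradicts ETH. Their reduction is deterministic, so it also applies to randomized algorithms under randomized ETH.

**Construction.** Let $b=\lceil4\log_2k\rceil$ and $d=2k+b$. Give each non-adjacent pair of vertices from different rows its own $b$-bit code. The locations are the goal and the binary strings of length at most $d$. The start is the empty string. All $q_h$ equal $1/2$, and $M=3d+2$.

At a string $x$ of length $t<d$, every action has preferred outcome $x0$ at cost 1 and non-preferred outcome $x1$ at cost 3. If $t<2k$ and $x$ contains $j-1<k$ ones, there is one action for each vertex $u$ of row $j$, controlled by a variable $h_{u,t}$. Otherwise there is a single action, controlled by a variable $h_t$.

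At a string $x$ of length $d$, every action leads to the goal, at cost 1 for the preferred outcome and 2 otherwise. Suppose that the first $2k$ bits contain at least $k$ ones, and that the last $b$ bits encode a pair $u,v$ from rows $i,j$. Let $t_i$ be the number of bits before the $i$-th one. Then there are two actions, controlled by $h_{u,t_i}$ and $h_{v,t_j}$. At any other string of length $d$ there is one action, controlled by a new variable $h_d$.

Put $c_0=2d+3/2$ and $\gamma=2^{-b-2}$. Set $\delta=\varepsilon=\gamma/(8M)$ and $p_h=1/2+\delta$. Then $q_h\le(1-\delta)p_h$ and $p_h\le2/3$.

**If there is a clique.** Let $\pi$ always choose the clique vertex of the current row and never decline. Given two actions at the last step, it chooses one whose vertex is outside the clique. One exists because the two vertices are non-adjacent.

This policy uses no variable twice and has $B=2^{d+1}$ branches. Its cost is $c_0$ under $q$ and $c_0+(2d+1)\delta$ under $p$. The bounds of Theorems 2 and 3 are both at most $c_0+3\gamma/8$.

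**If there is no clique.** Consider any policy in the true process. The fallback is never cheaper than continuing, so assume that it is not used. The first $d$ steps use distinct variables, of which $d/2$ are bad in expectation whatever the policy does. Declining in these steps adds 2 to the cost and can save at most 1 at the last step. So we may also assume that the policy never declines. The final string is then uniformly random, and the first $d$ steps cost $2d$ in expectation.

The variable used at the last step is either unobserved or known to be bad. That step therefore costs at least $3/2$ in conditional expectation.

With probability at least $1/2$, the first $2k$ bits contain $k$ ones. The vertices chosen at steps $t_1,\dots,t_k$ then come from distinct rows and include a non-adjacent pair. With probability $2^{-b}$ the remaining bits encode this pair. In that case both available variables are bad and the last step costs 2. The expected cost is thus at least $c_0+\gamma$.

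**Conclusion.** Every trajectory costs at most $2M$, and $M/\gamma$ is polynomial in $k$. Running the planner and executing its policy in a random environment, polynomially many times in $k$, therefore distinguishes the two cases. We have $nB/\varepsilon=2^{O(k)}$ and $1/\varepsilon=\mathrm{polylog}\,B$. Both $\log(1/\delta)$ and $\log\log B$ are $\Theta(\log k)$. Either running time would solve $k\times k$ Clique in time $2^{o(k\log k)}$. ∎

### Proof of Theorem 6

In both constructions $M=1$ and the cost of a trajectory is bounded by a constant. A constant gap in expected cost can then be detected by simulation.

**(a)** It is NP-hard to distinguish set systems with a cover of size $K$ from those with no cover of size $100K$ (Bellare et al. 1993). Given such a system on elements $1,\dots,m$, use locations $0,\dots,m$, with start $0$ and goal $m$. Each set has a variable with $q_h=1/(100K)$. For each set containing $j$, there is an action at $j-1$ controlled by that set's variable. Its preferred outcome leads to $j$ at cost $1/(100m)$. Its other outcome leads to the goal at cost 1.

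A cover of size $K$ gives a policy of cost at most $0.02$ with one branch of probability at least $0.99$. The required bound is then at most $0.05$.

If there is no cover of size $100K$, a policy can pay less than 1 only by seeing more than $100K$ distinct variables and finding all of them good. Its expected cost is at least $1-1/e$.

**(b) and (c)** It is NP-hard to distinguish set systems in which $K$ sets cover all $m$ elements from those in which any $K$ sets cover at most $2m/3$ (Feige 1998). By duplicating elements, assume $m\ge20$.

Each element has a variable that is *lucky* with probability $1/m$. In each of $K$ rounds, the agent picks a set and passes its elements in order, either skipping or testing each one. A lucky test leads to the goal, and an unlucky one leads onward. After the last round only the fallback remains. All other costs are small enough to total at most $0.01$ on any trajectory.

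Given a cover, the policy that tests every element once has $m+1$ branches and costs at most $1/e+0.01$. The required bound is then below $0.41$.

Otherwise, any policy tests at most $2m/3$ distinct elements along its history without luck. Its expected cost is at least $(1-1/m)^{2m/3}>0.5$.

Calling the lucky value good, and allowing it to be declined, gives (b) with $q_h=1-1/m$. Calling it bad, with no declining, gives (c) with $q_h=1/m$. ∎
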